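# THE RANK OF THE CO-OCCURRENCE MATRIX OF RANDOM EXAMPLES, AND THE DEGREE OF ALMOST EVERY CONCEPT

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N$ be the number of multilinear monomials of degree at most $k$ in $n$ boolean variables. For $2\le k=o(n)$, the co-occurrence matrix of exactly $N$ uniformly random examples is shown to be nonsingular with probability tending to 1. This extends Komlós's theorem on random 0-1 matrices to every sublinear degree. For $k=n/2+O(\sqrt n)$, the size at which a random set of examples reaches full rank is located to within $o(2^n/\sqrt n)$. It follows that almost every concept is the solution set of one real equation of degree at most $\lceil n/2\rceil$, and of none of degree below $\lfloor n/2\rfloor$. It also follows that almost every boolean function is a polynomial threshold function of degree at most $\lceil n/2\rceil$.

## 1. Introduction

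Shvaytser [1] proposed to represent concepts by multilinear equations of degree $k$, and showed that for bounded $k$ they are learnable from positive examples in Valiant's model [2]. His algorithm returns the kernel of the $N\times N$ co-occurrence matrix of the monomials. The rank of this matrix therefore governs both learning and representation. It tells how many examples are needed to eliminate all spurious equations, and whether the equations that survive describe a given concept exactly. We ask whether, for uniformly random examples, the rank is as large as counting allows.

For $k=1$ the question is classical. Komlós [3] proved that a square random 0-1 matrix is almost surely nonsingular, and exponential bounds followed in [4,5]. Odlyzko [6] showed that slightly fewer random vectors span no further vertex of the cube, apart from trivial ones.

For $k\ge2$ the $N$ monomials of an example are functions of only $n$ random bits, and the results known to us all stop short of the square case. Abbe, Shpilka and Wigderson [7] showed that $(1-o(1))N$ examples are independent when $k=o(\sqrt{n/\log n})$, and that $(1+o(1))N$ examples have full rank when $k=o(n)$. Sberlo and Shpilka [8] reached small linear degrees, again with a relative error. Baldi and Vershynin [9] used independence results of this kind to estimate the logarithm of the number of polynomial threshold functions.

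Our first result (Theorem 4) removes the relative error. Suppose that $k\ge2$ and that $n/k$ exceeds an absolute constant. Then $N$ examples fail to have full rank with probability at most $3(k/n)^{1/3}$. Apart from an exponentially small term, the bound improves geometrically with each further example.

Our second result (Theorem 5) concerns $k=n/2+O(\sqrt n)$. Here Kudekar et al. [10] located the transition to within $O(2^n/\log n)$ examples. Consecutive values of $N$ differ by only $\Theta(2^n/\sqrt n)$, so this does not separate one degree from the next. We reduce the error to $O(2^n/\sqrt{n\log n})$, which does.

As a consequence, almost every boolean function has threshold degree at most $\lceil n/2\rceil$. This is the upper bound conjectured by Wang and Williams [11] and by Aspnes, Beigel, Furst and Rudich [12]. The lower bound $\lfloor n/2\rfloor$ is known [13], and O'Donnell and Servedio [14] proved the upper bound $n/2+O(\sqrt{n\log n})$.

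The proofs use several earlier ideas. Theorem 1 is known from Wei [15] and Keevash and Sudakov [16]. Bounding the bias of a random polynomial through moments and ranks is the method of Ben-Eliezer, Hod and Lovett [17], and our use of Hölder's inequality follows Halász [18]. Theorem 5 combines the sharp threshold argument of [10], which rests on a theorem of Bourgain and Kalai [19], with support sizes of subcodes. The latter were used to pass from bit errors to block errors by Pfister, Sprumont and Zémor [20].

## 2. Definitions

A *vector* is an element of $\{0,1\}^n$, and a *concept* is a set of vectors, called its positive examples. *Random vectors* are uniform and independent. Put

$$N_k(m)=\sum_{i\le k}\binom mi,\qquad N=N_k(n),$$

with $N_k(m)=0$ for $k<0$. We will use

$$N_k(m)-N_k(m-1)=N_{k-1}(m-1)=\sum_{i\le k}\frac im\binom mi\le\frac km N_k(m).\tag{1}$$

A *function of degree $k$* is a linear combination of multilinear monomials of degree at most $k$. Let $Y(x)$ be the list of values of these $N$ monomials at $x$. Over a given field, the *rank* of a set $S$ is the dimension of the span of $\{Y(x):x\in S\}$. The set is *independent* if its rank is $|S|$. Its *closure* consists of the vectors $y$ for which $Y(y)$ lies in this span. The real rank is at least the rank modulo any prime.

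The *co-occurrence matrix* of a sample is $\sum Y(x)Y(x)^T$, summed over the sample. Its rank is the real rank of the sample. The algorithm of [1] outputs equations whose solution set is the real closure of the sample.

The *degree of a concept* is the least $k$ for which it is the solution set of one real equation of degree $k$. A generic linear combination replaces any system of real equations by a single one. Hence a concept has degree at most $k$ if and only if it equals its real closure.

The *support* of a function (its *information* in [1]) is the set of vectors at which it is nonzero. Its *weight* is the fraction of vectors in the support. The support of a space of functions is the union of their supports.

## 3. Ranks of sets of examples

The results of this section hold over every field. We include a proof of the first for completeness.

**Theorem 1** [15,16]**:** Let $A$ be a set of vectors, and let $0\le m,\ell\le n$ be integers.

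(a) If $|A|\ge2^m$, the rank of $A$ is at least $N_k(m)$.

(b) If $|A|\le2^{n-\ell}$, the functions of degree $k$ supported in $A$ form a space of dimension at most $N_{k-\ell}(n-\ell)$.

**Proof:** Order all multilinear monomials by degree, and then lexicographically. Call a monomial standard for $A$ if its restriction to $A$ is not a combination of earlier ones. There are $|A|$ standard monomials, and the number of degree at most $k$ is the rank of $A$. Multiplying a relation by a variable shows that they form a family closed under subsets.

Let any family closed under subsets have $a_j$ members of size $j$. By the Kruskal-Katona theorem,

$$a_j>\binom mj\quad\Longrightarrow\quad a_i\ge\binom mi\ \text{ for all } i\le j.\tag{2}$$

For (a), apply this to the standard monomials. If the premise holds for some $j>k$, we are done. Otherwise $\sum_{i\le k}a_i\ge2^m-\sum_{j>k}\binom mj=N_k(m)$.

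For (b), take the $|A|$ monomials that are not standard for the complement of $A$, and replace each by the set of variables it omits. This family is closed under subsets, and the required dimension is $\sum_{j\ge n-k}a_j$. Put $m=n-\ell$. If the premise of (2) holds for no $j\ge n-k$, the sum is at most $\sum_{j\ge n-k}\binom mj=N_{k-\ell}(n-\ell)$. Otherwise it is at most $2^m-\sum_{i<n-k}\binom mi$, which is the same number. □

**Corollary 1.1:** If a set has rank less than $N_k(n-u)$, a random vector fails to raise its rank with probability less than $2^{-u}$.

**Proof:** Apply (a) to the closure of the set. □

**Corollary 1.2:** Let $k<n$, and let $U$ be a space of functions of degree $k$ whose support has at most $2^{n-\ell_0}$ vectors. Draw

$$\sum_{\ell=\ell_0}^{k}2^{\ell+2}\big(N_{k-\ell}(n-\ell)+12n\big)\tag{3}$$

random vectors. Except with probability at most $2^{-3n}$, no nonzero member of $U$ vanishes on all of them.

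**Proof:** Draw the vectors in phases, one for each term of (3), and keep the subspace of $U$ that vanishes on those drawn so far. Suppose that its support has at most $2^{n-\ell}$ vectors when phase $\ell$ begins. By (b), its dimension is then at most $D=N_{k-\ell}(n-\ell)$.

While the support exceeds $2^{n-\ell-1}$, each vector lowers the dimension with probability at least $2^{-\ell-1}$. The probability that the support stays this large throughout the phase is therefore at most the probability that a binomial variable of mean $2(D+12n)$ is below $D$. By Chernoff's bound this is at most $e^{-3n}$.

If no phase fails, the final support has at most $2^{n-k-1}$ vectors, and the space is zero by (b). Finally, $(n+1)e^{-3n}\le2^{-3n}$. □

## 4. Biased functions modulo a prime

In this section $k\ge2$, and $M=n/k$ exceeds a sufficiently large absolute constant $M_0$. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in $k$. Put $d=N_{k-1}(n-1)$. From (1), from $\binom nk\ge N/2$, and from $M^k\le N\le(eM)^k$, we get

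$$\frac N{2M}\le d\le\frac NM,\qquad N=2^{o(n)},\qquad 2^kn=o(N).\tag{4}$$

The last estimate uses $k\ge2$, since $(M/2)^k\ge n^2/16$.

Fix a prime $p$ with $M^{1/3}\le p\le2M^{1/3}$. All functions and ranks in this section are over $\mathbb F_p$. Write $e(a)=\exp(2\pi ia/p)$. For a function $f$ of degree $k$, let $z(f)$ be the fraction of vectors at which it vanishes, and define

$$\beta(f)=\mathbb E_x\,e(f(x)),\qquad b(f)=p\,z(f)-1=\sum_{a\ne0}\beta(af).$$

Put $u_0=\lceil M^{1/8}\rceil$. We call $f$ *balanced* if $|b(f)|\le p\,2^{-u_0/4}$.

**Theorem 2:** Of the $p^N$ functions of degree $k$, only $2^{o(N)}$ are unbalanced.

**Proof:** Put

$$T=\lceil M^{3/4}\rceil,\qquad s=2dT,\qquad u=\lfloor M^{1/2}\rfloor,\qquad\eta=M^{-1/8}.$$

By (4), $NM^{-1/4}\le s\le3NM^{-1/4}$. Let half of $\sigma_1,\dots,\sigma_s$ equal $1$, and the rest $-1$. For a uniformly random $f$ and random vectors $x_1,\dots,x_s$,

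$$\mathbb E_f|\beta(f)|^s=\Pr\Big[\sum_i\sigma_iY(x_i)=0\Big].\tag{5}$$

We bound the right side by revealing all the vectors one coordinate at a time.

At step $j$, let $y_i$ be the first $j-1$ coordinates of $x_i$. The functions $g$ of degree $k-1$ in these coordinates form a space of dimension $d_j=N_{k-1}(j-1)\le d$. The event in (5) requires

$$\sum_i\sigma_i\,g(y_i)\,x_{ij}=0\quad\text{for all such } g.\tag{6}$$

These equations are linear in the new bits $x_{ij}$.

Divide the indices $i$ into $T$ fixed groups of size $2d$. Let $r_1,\dots,r_T$ be the ranks, for degree $k-1$, of the $y_i$ in the groups. Given the $y_i$, the probability of (6) is

$$\mathbb E_g\prod_i\frac{1+e(\sigma_ig(y_i))}2\ \le\ \prod_{\text{groups}}\Big(\mathbb E_g\prod_{i\in\text{group}}\Big|\cos\frac{\pi g(y_i)}p\Big|^T\Big)^{1/T}\le\ q^{(r_1+\dots+r_T)/T},\tag{7}$$

where $q=\mathbb E_{a\in\mathbb F_p}|\cos(\pi a/p)|^T$. The first inequality is Hölder's. The second holds because the values of a random $g$ on an independent set are uniform and independent. Since $\cos(\pi/p)\le e^{-4/p^2}$,

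$$q\le\frac1p+\exp(-M^{1/12})=\frac{1+o(1)}p.$$

For $j>u$, call a group deficient at step $j$ if its rank is below $d_{j-u}$. In that case at least $d$ of its $2d$ members failed to raise the rank. By Corollary 1.1, applied to degree $k-1$ in $j-1$ variables, this has probability at most $2^{2d}2^{-ud}\le2^{-ud/2}$. The groups are independent. Hence the probability that, at some step, more than $\eta T$ groups are deficient is at most

$$n\,2^T\,2^{-u\eta s/4}\le p^{-N},$$

because $u\eta s\ge NM^{1/8}/2$.

Deficiency at step $j$ is determined before coordinate $j$ is revealed. So by (7), the probability that (6) holds at every step, and that no step has more than $\eta T$ deficient groups, is at most

$$q^{(1-\eta)\sum_{j>u}d_{j-u}}.$$

By (1) and (4), the sum in the exponent is $N_k(n-u)-1\ge N(1-M^{-1/2})-1$. Thus (5) is at most $p^{-N}2^{o(N)}$.

By Markov's inequality, at most $2^{u_0s/4}2^{o(N)}=2^{o(N)}$ functions have $|\beta(f)|>2^{-u_0/4}$. Every unbalanced function is a nonzero multiple of one of them. □

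To reach exactly $N$ examples we must also control much smaller biases.

**Theorem 3:** Let $8\le u\le n/4$ be an integer, and put $s_u=N_{k-1}(n-2u)$. For a uniformly random $f$,

$$\Pr\big[\,|b(f)|>p\,2^{-u/4}\big]\le p\,2^{-us_u/8}.$$

**Proof:** Write a vector as $(y,w)$ with $w\in\{0,1\}^u$. Write $f=\sum_jw_jg_j(y)+f'$, where $f'$ collects the monomials that do not contain exactly one variable of $w$. Fix $f'$. The $g_j$ are independent uniform functions of degree $k-1$.

For $a\in\mathbb F_p^u$ put $\psi_y(a)=|\mathbb E_w\,e(f'(y,w)+a\cdot w)|$. Then $\psi_y\le1$ and $\mathbb E_a\psi_y(a)^2=2^{-u}$. Moreover $|\beta(f)|\le\mathbb E_y\psi_y(g(y))$, where $g=(g_1,\dots,g_u)$.

Let $s=s_u$. If $y_1,\dots,y_s$ have rank $r$ for degree $k-1$, then

$$\mathbb E_g\prod_i\psi_{y_i}(g(y_i))\le2^{-ur/2}.$$

By Corollary 1.1 in $n-u$ variables, each random $y_i$ fails to raise the rank of its predecessors with probability at most $2^{-u}$. Therefore

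$$\mathbb E|\beta(f)|^s\le(2^{-u/2}+2^{-u})^s\le2^{(1-u/2)s}.$$

Markov's inequality gives $\Pr[\,|\beta(f)|>2^{-u/4}]\le2^{-us/8}$. Apply this to each nonzero multiple of $f$. □

**Corollary 3.1:** For $1\le t\le2N$,

$$\Phi:=\mathbb E_f\big[(1+b(f))^t\,\mathbf 1_{f\text{ balanced}}\big]\le1+\binom t2(p-1)2^{-n}+2^{-1.3n}.$$

**Proof:** By (4) we may assume $tp\le2^{n/400}$. We use

$$(1+b)^t\le\sum_{j<40}\binom tjb^j+(t|b|)^{40}e^{t|b|}.\tag{8}$$

First average the sum in (8) over all $f$. We have

$$\mathbb E\,b^j=\sum_{a_1,\dots,a_j\ne0}\Pr\Big[\sum_{i\le j}a_iY(x_i)=0\Big].$$

This is $0$ for $j=1$, and $(p-1)2^{-n}$ for $j=2$.

For $j\ge3$, note that a linear equation in three bits with nonzero coefficients has at most three solutions modulo an odd prime. Indeed, no two solutions are adjacent, so four solutions would form a parity class, and this forces $2a_1=0$. Applying this to each of the $n$ coordinates gives $\mathbb E\,b^j\le p^j(3/8)^n$. The terms with $3\le j<40$ thus contribute at most $40(tp)^{39}(3/8)^n\le2^{-1.31n}$.

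By Theorem 2, omitting the unbalanced $f$ changes the average of the sum by at most $40(tp)^{40}p^{-N}2^{o(N)}\le2^{-2n}$.

It remains to average the last term of (8) over balanced $f$. Put $u_1=\lfloor n/4\rfloor$. If $|b|\le p\,2^{-u_1/4}$, then $t|b|\le2^{-n/20}$, and the term is at most $3\cdot2^{-2n}$. Otherwise

$$p\,2^{-(u+1)/4}<|b|\le p\,2^{-u/4}\quad\text{for some } u_0\le u<u_1.$$

By (1) and (4),

$$s_{u+1}\ge\frac N{2M}\Big(1-\frac2M\Big)^{2u+2}\ge tp\,2^{-u/4},$$

where the second inequality uses $u\ge M^{1/8}$. Also $s_{u+1}\ge n/2$, since $k\ge2$. By Theorem 3, this range of $|b|$ contributes at most

$$(tp)^{40}\,e^{s_{u+1}}\cdot p\,2^{-us_{u+1}/8}\le2^{-3n}.$$

There are fewer than $n$ ranges, and adding the estimates proves the claim. □

## 5. The rank of the co-occurrence matrix

### 5.1. Degrees below a small multiple of $n$

**Theorem 4:** There is an absolute constant $M_0$ such that the following holds for $2\le k\le n/M_0$. Draw $t$ random vectors, and put

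$$\varepsilon_t=2\,(k/n)^{(|t-N|+1)/3}+2^{-5n/4}.$$

(i) If $t\ge N$, their real rank is $N$, except with probability at most $\varepsilon_t$.

(ii) If $t\le N$, the distinct vectors among them are independent over the reals, except with probability at most $\varepsilon_t$.

**Proof:** It is enough to prove both statements modulo the prime $p$ of Section 4. For $|t-N|\le2n$ we prove the bound $2p^{-|t-N|-1}+2^{-1.3n}$. The other values of $t$ then follow from $t=N\pm2n$ by monotonicity. By (4), we may assume $3N/4\le t\le2N$.

Let $K$ be the space of functions of degree $k$ that vanish on the sample. Let $G$ be the event that every nonzero member of $K$ is balanced. We first show that

$$\Pr[\text{not }G]\le2^{1-3n}.\tag{9}$$

Consider the first $\lfloor N/4\rfloor$ vectors. By Theorem 2, the probability that some unbalanced function of weight at least $1/8$ vanishes on them is at most $2^{o(N)}(7/8)^{\lfloor N/4\rfloor}\le2^{-3n}$. Suppose that none does. Let $U$ be the set of functions of weight below $1/8$ that vanish on these vectors.

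The sum of two members of $U$ has weight below $1/4$, so it is unbalanced. It must then have weight below $1/8$. Thus $U$ is a vector space. A random member of $U$ is nonzero at a given point of its support with probability $1-1/p$, so the support of $U$ has at most $2^{n-1}$ vectors.

By (1), $N_{k-\ell}(n-\ell)\le NM^{-\ell}$. Together with (4), this shows that (3) with $\ell_0=1$ is at most $N/2$. By Corollary 1.2, the remaining vectors eliminate all of $U\setminus\{0\}$, except with probability $2^{-3n}$. This proves (9).

A fixed $f$ belongs to $K$ with probability $z(f)^t=p^{-t}(1+b(f))^t$. Hence

$$\mathbb E\big[(|K|-1)\mathbf 1_G\big]\le p^{N-t}\,\Phi.\tag{10}$$

If the rank is below $N$, then $|K|-1\ge p-1$. Statement (i) now follows from (9), (10) and Corollary 3.1.

For (ii), let $X=p^{t-\text{rank}}=p^{t-N}|K|$. By (10), $\mathbb E[X\mathbf 1_G]\le p^{t-N}+\Phi$. Let $E_1$ be the event that some vector is repeated, and $E_2$ the event that the distinct vectors are dependent. Then

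$$X\ge1+(p-1)(\mathbf 1_{E_1}+\mathbf 1_{E_2}),$$

and consequently

$$(p-1)\big(\Pr[E_1]+\Pr[E_2]\big)\le p^{t-N}+\Phi-1+2p\Pr[\text{not }G].$$

By inclusion-exclusion, $\Pr[E_1]\ge\binom t22^{-n}-t^44^{-n}$. This cancels the second term in Corollary 3.1, and leaves $\Pr[E_2]\le2p^{t-N-1}+2^{-1.3n}$. □

**Corollary 4.1:** For $2\le k\le n/M_0$, the co-occurrence matrix of $N$ random vectors is singular with probability at most $3(k/n)^{1/3}$. In particular, for $2\le k=o(n)$, arbitrary real values at $N$ random vectors are interpolated by a unique function of degree $k$, with probability tending to 1.

### 5.2. Degrees near $n/2$

A *random set of density $\rho$* contains each point independently with probability $\rho$. We use the following theorem of Bourgain and Kalai [19], in the form applied to Reed-Muller codes in [10].

*For every $\delta>0$ there is $c>0$ such that the following holds for large $n$. Consider an increasing family of subsets of $\mathbb F_2^n\setminus\{0\}$ that is invariant under $GL(n,2)$. Let $\mu(\rho)$ be the probability that a random set of density $\rho$ belongs to it. If $\delta\le\rho\le1-\delta$ and $2^{-n}\le\mu(\rho)\le1-2^{-n}$, then*

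$$\mu'(\rho)\ge c\,(n\ln n)\,\mu(\rho)\,(1-\mu(\rho)).\tag{11}$$

**Theorem 5:** For every $\delta>0$ there is $C$ such that the following holds for large $n$. Suppose that $\lambda=N/2^n$ lies in $[\delta,1-\delta]$, and put $\Delta=C/\sqrt{n\ln n}$. Let $S$ be a random set of vectors of density $\rho$.

(i) If $\rho\ge\lambda+\Delta$, then $S$ has real rank $N$ with probability at least $1-2/n$.

(ii) If $\rho\le\lambda-2\Delta$, then with probability at least $1-2/(n\Delta)$, the set $S\cup\{y\}$ is independent over the reals for every vector $y$.

**Proof:** It is enough to work over $\mathbb F_2$, where affine changes of variables preserve degree.

Let $\varphi(\rho)$ be the probability that a vector $y$ is outside the closure of $S\setminus\{y\}$. It is nonincreasing in $\rho$ and does not depend on $y$. The derivative of the expected rank of $S$ is $2^n\varphi(\rho)$, so

$$\int_0^1\varphi(\rho)\,d\rho=\lambda.\tag{12}$$

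Taking $y=0$ shows that (11) applies to $\mu=1-\varphi$. We use it with $\delta/2$ in place of $\delta$.

Put $\ell_0=\lceil6\sqrt{n\ln n}\,\rceil$ and $\eta=2^{-\ell_0}/n$. We claim that $\varphi(\lambda+\Delta/2)\le\eta$. Suppose not. If also $\varphi(\lambda+\Delta/4)\le1-\eta$, then $\varphi$ stays in $[\eta,1-\eta]$ between these two points. There $\ln(\mu/(1-\mu))$ can change by at most $2\ln(1/\eta)=O(\sqrt{n\ln n})$. By (11) it changes by at least $cC\sqrt{n\ln n}/4$, which is impossible for large $C$. Hence $\varphi(\lambda+\Delta/4)>1-\eta$. But then (12) gives $\lambda\ge(\lambda+\Delta/4)(1-\eta)>\lambda$. This proves the claim.

Draw a random set of density $\lambda+\Delta/2$. Let $U$ be the space of functions of degree $k$ that vanish on it. The support of $U$ is the complement of the closure. By the claim and Markov's inequality, it has at most $2^{n-\ell_0}$ vectors, except with probability $1/n$.

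The assumption on $\lambda$ gives $k=n/2+O(\sqrt n)$. For $\ell_0\le\ell\le k$, Hoeffding's inequality gives

$$\frac{N_{k-\ell}(n-\ell)}{2^{n-\ell}}=\Pr\big[\mathrm{Bin}(n-\ell,\tfrac12)\le k-\ell\big]\le e^{-\ell^2/(8n)}\le n^{-4}.$$

So (3) is at most $2^n/n^2$.

Now add a Poisson number of random vectors, with mean $\Delta2^{n-1}$. This number exceeds $2^n/n^2$, except with exponentially small probability. By Corollary 1.2, the enlarged set has rank $N$, except with total probability at most $2/n$. It is a random set of density at most $\lambda+\Delta$, and (i) follows.

For (ii), recall that over $\mathbb F_2$ the orthogonal complement of the functions of degree $k$ consists of the functions of degree $n-k-1$. A set is therefore independent if and only if its complement has full rank $2^n-N$ for degree $n-k-1$. By (i), a random set of density at most $\lambda-\Delta$ is dependent with probability at most $2/n$.

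Add to $S$ a random set of density $\Delta$. The union has density at most $\lambda-\Delta$. If $S\cup\{y\}$ is dependent for some $y$, the union is dependent with conditional probability at least $\Delta$. This proves (ii). □

## 6. The degree of concepts and of threshold functions

**Theorem 6:**

(a) Let $2\le k\le n/M_0$, and choose uniformly a concept with $r$ positive examples. If $r\le N-n$, its degree is at most $k$ with probability $1-O(2^{-n/4})$. If $N\le r<2^n$, its degree is at most $k$ with probability at most $\varepsilon_r$.

(b) All but a fraction $o(1)$ of the $2^{2^n}$ concepts have degree $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$.

**Proof:** For (a), let $S$ be the set formed by $r\le N-n$ random vectors. If $S$ differs from its closure, one more random vector falls in the difference with probability at least $2^{-n}$. By Theorem 4(ii), $S$ differs from its closure with probability at most $2^n\varepsilon_{r+1}=O(2^{-n/4})$. By (4), the $r$ vectors are distinct with probability $1-o(1)$, and conditioning on this proves the first statement.

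For $r\ge N$, a uniform set of size $r$ can be coupled so as to contain $r$ random vectors. By Theorem 4(i), its closure is the whole cube, except with probability $\varepsilon_r$.

For (b), a uniform concept is a random set of density $1/2$. For $k=\lceil n/2\rceil$ we have $\lambda=1/2+\Theta(1/\sqrt n)$. Since $\Delta=o(1/\sqrt n)$, Theorem 5(ii) shows that the concept almost surely equals its closure. For $k=\lfloor n/2\rfloor-1$ we have $\lambda=1/2-\Theta(1/\sqrt n)$. By Theorem 5(i), almost surely no nonzero function of this degree vanishes on the concept. □

For $2\le k=o(n)$, these results describe the algorithm of [1] on uniform examples. With probability tending to 1, after $N-n$ examples it accepts only the vectors it has seen, and after $N$ examples it accepts all $2^n$ vectors.

A boolean function is a *polynomial threshold function of degree $k$* if it is the sign of a real function of degree $k$ that vanishes at no vector. Let $T(n,k)$ be the number of these functions, and $Z(n,k)$ the number of concepts of degree at most $k$.

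**Theorem 7:**

(a) For $2\le k\le n/M_0$,

$$2^{-n^2-1}\binom{2^n}N\le Z(n,k)\le T(n,k)\le\binom{2^n}N.$$

(b) All but a fraction $o(1)$ of the boolean functions are polynomial threshold functions of degree $\lceil n/2\rceil$.

**Proof:** Consider the hyperplanes $Y(x)^\perp$ in $\mathbb R^N$. Their regions correspond to the threshold functions. Their intersections correspond to the concepts that equal their closures. By Zaslavsky's theorem [21], the number of regions is the sum of the absolute values of the Möbius function over all intersections, and each of these values is a positive integer. Hence $Z(n,k)\le T(n,k)$. This comparison was used by Zuev [22] for $k=1$.

Statement (b) now follows from Theorem 6(b). For (a), Theorem 6(a) gives

$$Z(n,k)\ge\frac12\binom{2^n}{N-n}\ge2^{-n^2-1}\binom{2^n}N.$$

The standard bound on the number of regions [23] is $T(n,k)\le2\sum_{i<N}\binom{2^n-1}i$. This is at most $\binom{2^n}N$, because $N\le2^n/8$. □

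## 7. Concluding remarks

In both ranges of degree treated here, uniformly random examples impose conditions on multilinear equations almost as if they were in general position. For $2\le k=o(n)$ the agreement is exact. For even $n$ it is close enough to show that almost every concept has degree exactly $n/2$.

Several questions remain open. The degrees between $n/M_0$ and $n/2-O(\sqrt n)$ are not covered. For odd $n$, we do not determine how concepts divide between the two possible degrees. Finally, the bound in Corollary 4.1 is probably far from the truth. For fixed $k\ge2$ we expect a repeated example to be the dominant cause of singularity. Theorem 4(ii) shows that it is the dominant cause of dependence when there are at most $N-n$ examples.
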